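# Audit-and-Defer: How Many Model Calls Does It Take to Route under Every Workload Budget?

Claude

*Autonomous unpublished manuscript*

## Abstract

A budgeted LLM router is most useful when one round of data collection serves every budget announced later. WISERouter is designed to work this way, and its authors report large savings from sparse supervision. We determine how large such savings can be in the minimax sense.

Consider $J$ query clusters with known frequencies, $K\ge2$ models and $d$ resources, with unknown rewards and costs in $[0,1]$. A learner chooses which cluster–model pairs to call. With probability $1-\delta$, it must then supply, for all budgets at once, routers that lose at most $\varepsilon$ reward and overspend by at most $\varepsilon$ per query. For $\delta\le1/20$ and $\varepsilon\le c_0/d^2$, where $c_0$ is universal, the minimax expected number of calls is, up to universal constants,

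$$\frac K{\varepsilon^2}\Big(J\log\min\{K,d+1\}+\min\big\{J\log K,\ d\log K,\ d\log\tfrac1\varepsilon\big\}+\log\tfrac d\delta\Big).$$

In the same regime, non-adaptive supervision, including dense datasets and round-robin exploration, needs order $K(J\log K+\log(d/\delta))/\varepsilon^2$ calls. With one resource and $J\ge\log K$, learning every budget therefore costs the same order as learning one. With $d\ge K$ resources, adaptivity saves only a constant factor.

## 1 Introduction

Li, Gao and Lakshmanan [1] treat LLM routing as a contextual bandit with an expected workload budget. Their WISERouter clusters the queries, estimates a mean reward and cost for each cluster–model pair, and passes this table to a linear program. A new budget changes the program but not the table, so no retraining is needed. They fill the table either from a dense dataset or by round-robin exploration, and report that the second option needs 90% less data on RouterBench.

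Their analysis leaves the necessary amount of supervision open. Lemma 5.2 of [1] prescribes an exploration length of order $K\log T/(\pi_{\min}L^2)$ for ranking all marginal reward–cost ratios. Here $T$ is the horizon, $\pi_{\min}$ is the smallest cluster frequency, and $L$ is a gap that can be arbitrarily small. No lower bound accompanies it. The formulation also allows latency or energy in place of money, and a deployment may limit several of these together. We ask: *(1) How many model calls are needed to route near-optimally under every budget? (2) How much can sparse supervision save over dense supervision, and when does the saving disappear?*

The obstacle is selection bias. A linear program favors models whose estimates were lucky. For a single objective, the usual remedy is to eliminate weak models and re-measure the survivors. When all budgets matter, every model may be optimal somewhere, so there may be nothing to eliminate.

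Our learner, **Audit-and-Defer**, eliminates nothing. It checks a random subset of its estimates against fresh data. If many unconfirmed estimates still outrank the confirmed ones at some resource price, then most of them are likely to be wrong, and all are measured again. These estimates are counted across all clusters together. As a result, the cost of covering all budgets is paid once in total instead of once per cluster.

We make three contributions. (i) We prove an upper bound with no dependence on gaps or on $\pi_{\min}$. With one resource, the setting of [1], it is

$$O\Big(\frac K{\varepsilon^2}\Big(J+\log\frac{\min\{K,1/\varepsilon\}}\delta\Big)\Big).$$

(ii) For equally frequent clusters, $\delta\le1/20$ and $\varepsilon\le c_0/d^2$, we prove a lower bound that matches in all five parameters. (iii) In that regime, with $\delta=1/20$ and $\varepsilon\le1/K$, we show that adaptivity reduces the minimax number of calls by a factor of order

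$$\max\Big\{1,\ \min\Big\{\frac Jd,\ \frac{\log K}{\log(d+1)}\Big\}\Big\}.$$

## 2 Related Work

**Supervision for LLM Routing.** WISERouter builds on the adaptive linear programming method of Wu et al. [2]. Lai et al. [3] acquire sparse routing feedback adaptively. Fievet [4] studies selection noise and the allocation of evaluations across tasks. Our question is the minimax cost of a guarantee that covers all budgets.

**Pure Exploration.** Finding an $\varepsilon$-best arm takes $\Theta(K\log(1/\delta)/\varepsilon^2)$ samples [5, 6]. The closest earlier result is due to Cheu, Sundaram and Ullman [7]. They show that an approximate skyline of $K$ ordered arms takes $\Theta(K\varepsilon^{-2}\log(\min\{K,1/\varepsilon\}/\delta))$ samples, which is also our rate at $J=d=1$. Barman et al. [8] treat skylines with vector weights, and [9, 10] treat Pareto sets. Running such a routine separately in each cluster multiplies its logarithm by $J$. For fixed $d$, we replace this product by a sum, and we also determine the dependence on $d$.

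Related quantities appear in other models. Task-agnostic reinforcement learning pays a logarithm of the number of tasks [11], and preference-free exploration depends on the smaller of the numbers of objectives and states [12]. Maiti et al. [13] study the value of adaptivity for a single linear objective.

**Techniques.** A random sample leaves few points above its best element. This principle comes from the geometric sampling methods of Clarkson and Shor [14], and our audits apply it to noisy estimates. The geometric accuracy schedule follows median elimination [5]. Our lower bounds use change of measure [15], the instances of [6], a sum over disjoint errors in the spirit of [7, 16], and truncation of an arm's samples in the spirit of [17].

## 3 Preliminaries

### 3.1 Routing under Every Budget

There are $J$ contexts (clusters) with known probabilities $\pi_j>0$, $K\ge2$ models and $d\ge1$ resources. A call to the pair $(j,k)$ returns a reward and $d$ costs, all in $[0,1]$. Their joint law is unknown, with means $u_{j,k}$ and $c_{j,k}\in[0,1]^d$. Different calls are independent. A null action $k=0$ has zero reward and cost.

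A *router* $p$ assigns a distribution on $\{0,\dots,K\}$ to each context. Define

$$U(p)=\sum_{j,k}\pi_jp_{j,k}u_{j,k},\qquad C(p)=\sum_{j,k}\pi_jp_{j,k}c_{j,k},\qquad v(\rho)=\max\{U(p):C(p)\le\rho\}.$$

Vector inequalities are coordinatewise. For $d=1$ and workload budget $B$, the value $Tv(B/T)$ is the benchmark of [1].

A router is **$\varepsilon$-good** for $\rho$ if $U(p)\ge v(\rho)-\varepsilon$ and $C(p)\le\rho+\varepsilon\mathbf 1$. The overspending can be removed when $\rho_{\min}=\min_i\rho_i>0$. Following $p$ with probability $\rho_{\min}/(\rho_{\min}+\varepsilon)$ and skipping otherwise meets the budget, and loses at most a further $\varepsilon/\rho_{\min}$.

A *learner* calls pairs of its choice, stops, and outputs a map $\rho\mapsto p^\rho$. It is **$(\varepsilon,\delta)$-correct** if, on every instance, with probability at least $1-\delta$, the router $p^\rho$ is $\varepsilon$-good for all $\rho\in[0,1]^d$. Let $N_{\rm ad}$ be the infimum, over correct learners, of the worst-case expected number of calls.

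Define $N_{\rm non}$ in the same way for *non-adaptive* learners, whose calls do not depend on observed outcomes. This class includes the round-robin exploration of [1] run for a prescribed length. It also includes dense datasets in which the models' outcomes are independent given the context.

### 3.2 From Prices to Budgets

Logarithms are natural unless marked, and $\|\cdot\|$ is the maximum norm. Write $\theta_{j,k}=(u_{j,k},-c_{j,k})$, and record outcomes with the same signs. For any table $z$ of such vectors, put $z(p)=\sum_{j,k}\pi_jp_{j,k}z_{j,k}$.

A *price* is a point $w$ of the probability simplex $\Delta\subset\mathbb R^{d+1}$. Let $h(w)=\max_p\langle w,\theta(p)\rangle$. Set $s=\varepsilon/4$, and fix an $s$-net $W$ of $\Delta$ in $\ell_1$. The usual volume bound allows $|W|\le(1+4/s)^d$.

Given an estimated table $z$ and a finite list $\mathcal A$ of routers, we deploy a solution of

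$$\max\ z(p)_{\rm reward}\quad\text{over } p\in\operatorname{conv}\mathcal A\quad\text{subject to}\quad -z(p)_{\rm costs}\le\rho+3s\mathbf 1.\tag{1}$$

If (1) is infeasible, we skip all queries.

**Lemma 3.1 (Prices suffice).** *Suppose $z$ has entries in $[-1,1]$ and*

- *(a) $\|z(a)-\theta(a)\|\le s$ for all $a\in\mathcal A$;*
- *(b) $\max_{a\in\mathcal A}\langle w,z(a)\rangle\ge h(w)-s$ for all $w\in W$.*

*Then (1) returns an $\varepsilon$-good router for every $\rho$.*

The proof is in Appendix A.

## 4 Our Method

Audit-and-Defer first splits the contexts so that none is heavy (Section 4.1), and then builds the table $z$ (Section 4.2). We use it when $d+1\le K$ and $\varepsilon,\delta\le1/2$.

### 4.1 Context Splitting

Put

$$b=\log(2d+2)>1,\qquad \Lambda=6d\log\min\{K,1/\varepsilon\}+\log(1/\delta),\qquad J_0=\max\{J,\lceil\Lambda/b\rceil\}.$$

Replace context $j$ by $\lceil\pi_jJ_0\rceil$ copies of equal probability, each measured with its own calls. At deployment, a query is assigned to a uniformly random copy of its context. This changes neither $v$ nor $h$.

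From now on, the algorithm's contexts are these copies. Their number $I$ lies in $[J_0,2J_0]$. Each has probability at most $2/I$, and

$$\Lambda\le Ib=O\big(J\log(d+1)+\Lambda\big).\tag{2}$$

### 4.2 Auditing and Deferring

The algorithm runs in levels $\ell=1,2,\dots$, each divided into steps $t$. Its parameters are

$$\eta_\ell=2^{-\ell}s/20,\qquad n_\ell=\lceil5b/\eta_\ell^2\rceil,\qquad m_t=64\cdot4^t\,Ib.$$

During a level, each participating pair $e=(j,k)$ has a provisional estimate $x_e$ and is *open*, *accepted* or *deferred*. A price $w$ ranks the participating pairs of each context by $\langle w,x_e\rangle$. Ties always favor the smaller model index.

The **head** $H_w$ is the set of open pairs that outrank every pair of their own context accepted at the current level. It contains pairs from all contexts and is updated whenever a status changes.

> **Algorithm 1: Audit-and-Defer**
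>
> 1. Let $\mathcal P_1$ contain all $IK$ non-null pairs. Set $z_{j,0}=0$ for all $j$.
> 2. For $\ell=1,2,\dots$, while $\mathcal P_\ell\neq\emptyset$:
>    - For each $e\in\mathcal P_\ell$, let $x_e$ be the average of $n_\ell$ fresh calls, and mark $e$ open.
>    - For $t=\lceil\log_2K\rceil$ down to $0$:
>      - **Audit.** Select each open pair independently with probability $2^{-t}$. For each selected $e$, let $y_e^t$ be the average of $(t+1)n_\ell$ fresh calls. If $\|y_e^t-x_e\|\le2\eta_\ell$, accept $e$ and set $z_e=x_e$.
>      - **Defer.** While some $w\in W$ has $|H_w|>m_t$, defer all of $H_w$.
>    - Defer the pairs still open. Let $\mathcal P_{\ell+1}$ be the set of deferred pairs.
> 3. For $w\in W$, let $a(w)$ choose a maximizer of $\langle w,z_{j,k}\rangle$ over $k\in\{0,\dots,K\}$ in each context $j$.
> 4. Deploy (1) with $\mathcal A=\{a(w):w\in W\}$.

Early audits are rare and precise. Later audits are frequent and cheap, which is safe because the heads have already shrunk.

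## 5 Sample Complexity Analysis

We first control the cost and accuracy of Algorithm 1, under the conditions of Section 4, and then prove matching lower bounds. Define

$$\Gamma=J\log\min\{K,d+1\}+\min\{J\log K,\ d\log K,\ d\log(1/\varepsilon)\}+\log(d/\delta),$$

$$\Gamma_{\rm non}=J\log K+\log(d/\delta).$$

**Sufficient supervision.** Few pairs are deferred, and the estimates that reach the linear program are accurate on average.

**Lemma 5.1 (Geometric decay).** *Conditionally on the earlier levels, $\mathbb E|\mathcal P_{\ell+1}|\le|\mathcal P_\ell|/16$.*

**Lemma 5.2 (Accuracy at all prices).** *With probability at least $1-\delta$, the output of Algorithm 1 satisfies conditions (a) and (b) of Lemma 3.1.*

**Theorem 5.3 (Upper bounds).** *There is a universal constant $C_1$ such that, for all $J,d\ge1$, $K\ge2$, all $\pi$ and all $\varepsilon,\delta\in(0,1/2]$,*

$$N_{\rm ad}\le C_1K\Gamma/\varepsilon^2,\qquad N_{\rm non}\le C_1K\Gamma_{\rm non}/\varepsilon^2.$$

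**Proof sketch.** After step $t$, a head is unlikely to contain more than $m_t/2$ accurate estimates. Each deferred head can therefore be charged to its inaccurate members. A pair that ends up first at price $w$ belonged to $H_w$ when it was audited, so only a limited number of audits can mislead that price. Their errors concentrate across contexts strongly enough for a union bound over prices. Appendix B gives the full proofs.

**Necessary supervision.** Each term of $\Gamma$ has a separate cause.

**Theorem 5.4 (Lower bounds).** *Let $\pi$ be uniform, $\delta\le1/20$ and $\varepsilon\le c_0/d^2$ with $c_0=10^{-8}$. There is a universal constant $c_1>0$ such that*

$$N_{\rm ad}\ge c_1K\Gamma/\varepsilon^2,\qquad N_{\rm non}\ge c_1K\Gamma_{\rm non}/\varepsilon^2.$$

*For $d=1$, there is a single budget, known in advance, that already requires $c_1K(J+\log(1/\delta))/\varepsilon^2$ calls.*

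**Proof sketch.** For the first term, we hide a few models that are slightly cheaper in one unknown resource. A typical model must then be tested long enough to rule out many possible discounts. For the second, separate resources let the budget select a group of models in each of $\min\{J,d\}$ blocks of contexts. One budget can then expose a mistake in every block that contains one. For the third, the learner must identify the cheapest model for all $d$ resources simultaneously. Appendix C gives the full proof.

**Corollary 5.5 (Value of adaptive supervision).** *Under the conditions of Theorem 5.4, with $\delta=1/20$ and $\varepsilon\le1/K$,*

$$\frac{N_{\rm non}}{N_{\rm ad}}=\Theta\Big(\max\Big\{1,\min\Big\{\frac Jd,\frac{\log K}{\log(d+1)}\Big\}\Big\}\Big).$$

*Proof.* If $d\ge J$ or $d+1\ge K$, then $\Gamma=\Theta(\Gamma_{\rm non})$. Otherwise $\Gamma_{\rm non}=\Theta(J\log K)$ and $\Gamma=\Theta(J\log(d+1)+d\log K)$. ∎

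## 6 Conclusions and Limitations

In the regime of Theorem 5.4, we have determined the supervision needed to route under every budget without retraining. With one resource, constant confidence and $J\ge\log K$, the data collection schemes of WISERouter can be improved by a factor of order $\log K$. No learner improves on the best non-adaptive design by a larger order in the worst case.

*Limitations.* The lower bound assumes $\varepsilon\le c_0/d^2$, and the rate for larger $\varepsilon$ with many resources remains open. We count calls to chosen contexts, as when exploring a stored pool of queries, and do not bound the waiting time on a live stream. Our guarantee concerns near-optimal routing, not the exact ranking or cumulative regret studied in [1]. The net $W$ is exponential in $d$. The constants are not optimized, and we make no empirical claims.

## Appendix A: Proof of Lemma 3.1

Let $p^*$ attain $v(\rho)$. Both $h(w)$ and $\max_a\langle w,z(a)\rangle$ are 1-Lipschitz in $\ell_1$. Condition (b) therefore gives, for every $w\in\Delta$,

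$$\max_{a\in\mathcal A}\langle w,z(a)\rangle\ge h(w)-3s\ge\langle w,\theta(p^*)\rangle-3s.$$

By the minimax theorem, some $p\in\operatorname{conv}\mathcal A$ has $z(p)\ge\theta(p^*)-3s\mathbf 1$. So (1) is feasible and has value at least $v(\rho)-3s$. Condition (a) extends to mixtures by convexity. Every solution of (1) is thus $4s$-good. ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Two Estimates

**Number of rankings.** Fix a table on any subset of the pairs, possibly including the null actions. The rankings of all $I$ contexts are determined by the signs of at most $n=I(K+1)^2$ affine functions on the $d$-dimensional simplex. An arrangement of $n$ hyperplanes in $\mathbb R^d$ has at most $\sum_{i\le d}2^i\binom ni\le(2n+1)^d$ faces. Since $2\le K$ and $d\le K$,

$$d\log\big(3I(K+1)^2\big)=d\log(I/d)+d\log\big(3d(K+1)^2\big)\le I+6d\log K.$$

Also $|W|\le(17/\varepsilon)^d\le\varepsilon^{-6d}$. By (2), the number of distinct joint rankings induced by $W$ is at most

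$$e^{I+\Lambda}\delta\le\delta e^{2Ib}.\tag{3}$$

**Error tails.** For the analysis, draw every $x_e$ and $y_e^t$ of every level in advance, whether or not the algorithm reads it. At level $\ell$, define the *excess error* of an estimate $y$ of $\theta_e$ by

$$\phi(y)=\big(\|y-\theta_e\|/\eta_\ell-1\big)_+.$$

Suppose $y$ averages $(t+1)n_\ell$ calls. Hoeffding's inequality and $2(d+1)=e^b$ give, for $\alpha\ge0$,

$$\mathbb P(\phi(y)>\alpha)\le e^b e^{-10(t+1)b(1+\alpha)^2}\le e^{-9(t+1)b}e^{-20b\alpha}.$$

Consequently,

$$\mathbb P(\|y-\theta_e\|>\eta_\ell)<0.01,\qquad \mathbb E e^{b\phi(y)}\le1+e^{-9(t+1)b}.\tag{4}$$

The case $t=0$ also covers $x_e$.

### B.2 Proof of Lemma 5.1

Call $e\in\mathcal P_\ell$ *accurate* if $\|x_e-\theta_e\|\le\eta_\ell$. Condition on $x$ and on everything before step $t$, and fix a price $w$.

**Heads contain few accurate pairs.** An accurate open pair is accepted whenever it is selected and $\|y_e^t-\theta_e\|\le\eta_\ell$. By (4), these pairs are accepted independently, each with probability at least $2^{-t-1}$.

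List the accurate open pairs of context $j$ in rank order. Let $G_j$ count those that precede the first one accepted in this step, or all of them if none is accepted. The $G_j$ are independent, and each is stochastically dominated by an exponential variable of rate $2^{-t-1}$. Thus $\mathbb E\exp(2^{-t-2}G_j)\le2$, and

$$\mathbb P\Big(\sum_jG_j>m_t/2\Big)\le2^I\exp(-8\cdot2^tIb).$$

After the audit, $H_w$ contains at most $\sum_jG_j$ accurate pairs. Take a union bound over the rankings in (3) and over the steps. Except with probability $\sum_{t\ge0}e^{-5\cdot2^tIb}<0.01$, every head contains at most $m_t/2$ accurate pairs after the audit of each step $t$. Deferrals only shrink the heads, so this remains true throughout the step.

**Charging the deferrals.** On this event, more than half of each deferred head is inaccurate. The deferred heads are disjoint, because deferred pairs are no longer open. A pair still open after step $0$ was audited in that step, so it is inaccurate or has $\|y_e^0-\theta_e\|>\eta_\ell$. Hence

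$$|\mathcal P_{\ell+1}|\le2\,\#\{e\in\mathcal P_\ell\text{ inaccurate}\}+\#\{e\in\mathcal P_\ell:\|y^0_e-\theta_e\|>\eta_\ell\}.$$

Off this event, $|\mathcal P_{\ell+1}|\le|\mathcal P_\ell|$. Taking expectations and using (4) gives $\mathbb E|\mathcal P_{\ell+1}|\le0.04|\mathcal P_\ell|$. ∎

In particular, the algorithm stops almost surely, with every pair accepted.

### B.3 Proof of Lemma 5.2

**Errors of the selected pairs.** Fix a level $\ell$, and condition on the earlier levels and on $x$. Let $H_w^t$ be the head at the start of step $t$. We have $|H_w^t|\le m_{t+1}$. At the first step this follows from $|H_w^t|\le IK$, and afterwards from the preceding deferral loop. Put

$$\Phi_w=\sum_t\sum_{e\in H_w^t}\phi(y_e^t).$$

The estimates $y_e^t$ are independent of one another and of everything before step $t$. Successive conditioning and (4) give

$$\log\mathbb Ee^{b\Phi_w}\le\sum_{t\ge0}m_{t+1}e^{-9(t+1)b}\le64I\sum_{t\ge1}(4e^{-8})^t\le I.$$

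The variable $\Phi_w$ depends on $w$ only through its ranking of $x$. By (3) and Markov's inequality,

$$\mathbb P\big(\exists w\in W:\Phi_w>(\ell+5)I\big)\le\delta e^{2Ib+I-(\ell+5)Ib}\le\delta e^{-\ell-2}.\tag{5}$$

Call the highest-ranked pair accepted in a context at level $\ell$ its *leader*, if there is one. A leader $e$ accepted at step $t$ belongs to $H_w^t$, and

$$\|z_e-\theta_e\|\le2\eta_\ell+\|y_e^t-\theta_e\|\le\eta_\ell\big(3+\phi(y_e^t)\big).$$

Outside the event in (5), the errors of the level-$\ell$ leaders therefore sum to at most $(\ell+8)\eta_\ell I$, for every $w\in W$.

Each non-null pair chosen by $a(w)$ is a leader of the level at which it was accepted. If the event in (5) occurs at no level, then

$$\|z(a(w))-\theta(a(w))\|\le\frac2I\sum_{\ell\ge1}(\ell+8)\eta_\ell I=s.$$

This is condition (a).

**Errors of the optimal pairs.** Let $a^*(w)$ choose the top action of each context under the true table $\theta$. These routers are deterministic, and (3) bounds their number. Let $\Phi^*_w$ be the sum of $\phi(x_e)$ over the non-null pairs of $a^*(w)$, using the pre-drawn estimates of level $\ell$.

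By (4), $\mathbb Ee^{b\Phi_w^*}\le e^I$, so (5) also holds for $\Phi_w^*$. Each $z_e$ equals the provisional estimate $x_e$ of some level. Outside the exceptional events,

$$\|z(a^*(w))-\theta(a^*(w))\|\le\frac2I\sum_{\ell\ge1}(\ell+6)\eta_\ell I\le s.$$

Thus $\langle w,z(a(w))\rangle\ge\langle w,z(a^*(w))\rangle\ge h(w)-s$, which is condition (b). The total failure probability is at most $2\delta\sum_{\ell\ge1}e^{-\ell-2}<\delta$. ∎

### B.4 Proof of Theorem 5.3

**Non-adaptive learner.** Use the original $J$ contexts. Call each pair $(j,k)$ exactly $\lceil\pi_jn\rceil$ times, where

$$n=\frac1{2s^2}\log\frac{2(d+1)(K+1)^J}\delta,$$

and let $z$ be the table of averages. For a deterministic router $a$, Hoeffding's inequality shows that a given coordinate of $z(a)-\theta(a)$ exceeds $s$ in absolute value with probability at most $2e^{-2ns^2}$. A union bound gives conditions (a) and (b), with $\mathcal A$ the set of all deterministic routers. The number of calls is at most $K(n+J)=O(K\Gamma_{\rm non}/\varepsilon^2)$.

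**Adaptive learner.** If $d+1>K$, or if the middle term of $\Gamma$ equals $J\log K$, then $\Gamma\ge\Gamma_{\rm non}$ and the non-adaptive learner suffices. Otherwise,

$$\Gamma=J\log(d+1)+d\log\min\{K,1/\varepsilon\}+\log(d/\delta),$$

and we run Algorithm 1. It is correct by Lemmas 3.1 and 5.2. A pair in $\mathcal P_\ell$ receives at most $n_\ell\big(1+\sum_{t\ge0}(t+1)2^{-t}\big)=5n_\ell$ calls in expectation at that level. By Lemma 5.1 and (2), the expected total is at most

$$\sum_{\ell\ge1}5n_\ell\, IK\,16^{1-\ell}=O(KIb/\varepsilon^2)=O(K\Gamma/\varepsilon^2).\qquad∎$$

## Appendix C: Proof of Theorem 5.4

Fix a correct learner whose expected number of calls is at most $N<\infty$ on every instance. Let $N_{j,k}$ count its calls to $(j,k)$, and put $\gamma=200\varepsilon$. In all instances below, the coordinates of an outcome are independent. Each is deterministic or Bernoulli with mean in $[1/4,3/4]$. On that range, the Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le6(x-y)^2$.

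### C.1 Change of Measure

Consider two instances with mutually absolutely continuous outcome laws $Q_{j,k}$ and $Q'_{j,k}$. For every $[0,1]$-valued function $Z$ of the learner's transcript and internal randomness,

$$\mathrm{kl}(\mathbb EZ,\mathbb E'Z)\le\mathcal D:=\sum_{j,k}\mathbb E[N_{j,k}]\,\mathrm{KL}(Q_{j,k}\|Q'_{j,k}).\tag{6}$$

This is [15, Lemma 1], applied to the event that an independent uniform variable is at most $Z$.

Since $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$, an event with $\mathbb P(E)\ge1/2$ has $\mathbb P'(E)\ge e^{-2\mathcal D}/4$. Take finitely many such comparisons, indexed by $\alpha$, with nonnegative weights $\omega_\alpha$ of total $S>0$. Jensen's inequality gives

$$\sum_\alpha\omega_\alpha\mathbb P'_\alpha(E_\alpha)\ge\frac S4\exp\Big(-\frac2S\sum_\alpha\omega_\alpha\mathcal D_\alpha\Big).\tag{7}$$

### C.2 Discount Instances

Let every model have reward 1. Let cost $i$ of the pair $(j,k)$ be Bernoulli with mean $1/2-\gamma\beta_{ijk}$, where $\beta_{ijk}\in\{0,1,2\}$. Define

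$$B_i(p)=\frac1J\sum_j\sum_{k\ge1}p_{j,k}\beta_{ijk},\qquad f_i=\frac1J\sum_j\max_k\beta_{ijk}.$$

Every router satisfies $U(p)=2C_i(p)+2\gamma B_i(p)$.

Let the budget $\rho^{(i)}$ equal $1/2-2\gamma$ in coordinate $i$ and 1 elsewhere. In each context, use the model that is cheapest in resource $i$, with the probability that makes this cost exactly $1/2-2\gamma$. That probability is at least $1-4\gamma$. Comparing with this feasible router shows that every $\varepsilon$-good $p$ for $\rho^{(i)}$ satisfies

$$B_i(p)\ge(1-4\gamma)f_i-\frac{3\varepsilon}{2\gamma}\ge f_i-0.01.\tag{8}$$

### C.3 The Term $J\log\min\{K,d+1\}$

Fix an integer $r$ with $1\le r\le\min\{d,K/2\}$. Give each pair an independent label $V_{j,k}$. It equals each $i\in[r]$ with probability $1/K$, and equals 0 with the remaining probability, which is at least $1/2$. Set $\beta_{ijk}=\mathbf 1\{V_{j,k}=i\}$.

Let $Z_{ijk}$ be the probability that the router output for $\rho^{(i)}$ assigns to model $k$ in context $j$. Write $\mathbb E^i_{j,k}$ for expectation given $V_{j,k}=i$. With averages taken over $i\in[r]$, $j\in[J]$ and $k\in[K]$, put

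$$A=\operatorname{avg}\ \mathbb E^i_{j,k}Z_{ijk},\qquad A_0=\operatorname{avg}\ \mathbb E^0_{j,k}Z_{ijk}.$$

Then $A$ is the average over $i$ of $\mathbb EB_i(p^{\rho^{(i)}})$, and $\mathbb Ef_i\ge1-1/e$. Using (8), $\delta\le1/20$, $\sum_kZ_{ijk}\le1$ and $\mathbb P(V_{j,k}=0)\ge1/2$, we get

$$A\ge0.55,\qquad A_0\le\frac2K,\qquad\operatorname{avg}\ \mathbb E^0_{j,k}N_{j,k}\le\frac{2N}{JK}.\tag{9}$$

**One resource.** Take $r=1$. Then $A+(K-1)A_0\le1$, so $A-A_0\ge0.1$. Apply (6) for each value of the other labels, and use the joint convexity of $\mathrm{kl}$ and Pinsker's inequality. This gives

$$0.02\le\mathrm{kl}(A_0,A)\le\frac{12\gamma^2N}{JK},\qquad\text{so}\qquad N=\Omega(JK/\varepsilon^2).\tag{10}$$

**Many resources.** Take $r=\min\{d,\lfloor K/2\rfloor\}$, so that $\min\{K,d+1\}\le3r$. If $r<4096$, then (10) suffices. Otherwise let $\tau=\lfloor\log r/(8\gamma^2)\rfloor$.

Fix a pair $(j,k)$, omit it from the expectation subscripts, and draw its outcomes in advance. Let $\mathcal L_i$ be the likelihood ratio of its first $\tau$ outcomes under label $i$ against label 0. The $\mathcal L_i$ depend on different coordinates. Under label 0 they are therefore independent, with mean 1 and second moment

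$$\kappa=(1+4\gamma^2)^\tau\le\sqrt r.$$

Both $Z_{ijk}\mathbf 1\{N_{j,k}\le\tau\}$ and $\mathbf 1\{N_{j,k}>\tau\}$ depend on this pair only through its first $\tau$ outcomes. Changing measure and applying Cauchy–Schwarz gives

$$\mathbb E^iZ_{ijk}\le\sqrt{\kappa\,\mathbb E^0Z_{ijk}}+\mathbb E^0\big[\mathcal L_i\mathbf 1\{N_{j,k}>\tau\}\big].$$

The average of the $\mathcal L_i$ has mean 1 and variance at most $\kappa/r$. So the last term, averaged over $i$, is at most $\mathbb P^0(N_{j,k}>\tau)+\sqrt{\kappa/r}$.

Now average over the pairs, and use (9) with Jensen's and Markov's inequalities:

$$0.55\le\sqrt{\frac{2\kappa}K}+\sqrt{\frac\kappa r}+\frac{2N}{JK\tau}\le2r^{-1/4}+\frac{2N}{JK\tau}.$$

Since $2r^{-1/4}\le1/4$, we obtain $N\ge JK\tau/8$. In both cases,

$$N=\Omega\big(JK\log\min\{K,d+1\}/\varepsilon^2\big).\tag{11}$$

**Non-adaptive learners.** Take $r=1$ again. The expected call counts are now the same on all instances. Applying (6) in the other direction gives

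$$\tfrac12\log(K/8)\le\mathrm{kl}(A,A_0)\le\frac{6\gamma^2N}{JK}.$$

Together with (10) for $K<16$, this shows that a non-adaptive learner has

$$N=\Omega(JK\log K/\varepsilon^2).\tag{12}$$

### C.4 The Term $\log(d/\delta)$

For an index $x\in[n]$, define a *bonus vector* $\beta^x\in\{0,1,2\}^n$. Its first entry is 1. If $x\ne1$, its entry $x$ is 2. All other entries are 0. Thus entry $x$ exceeds every other entry by at least 1. Let $\mu_n$ give probability $1/2$ to $x=1$ and probability $1/(2(n-1))$ to each other index.

For $\nu\in[K]^d$, take the discount instance with $\beta_{ijk}=\beta^{\nu_i}_k$ in every context. Use the prior $\mu=\mu_K^{\otimes d}$. By (8), a good router for $\rho^{(i)}$ gives model $\nu_i$ probability at least $0.99$ on average over contexts. Reading off the most used model for each $i$ yields an estimate $\hat\nu$ with $\mathbb P_\nu(\hat\nu=\nu)\ge1-\delta$.

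Make one comparison for every $\nu$, every $i$ with $\nu_i=1$, and every $k\ge2$. Its alternative $\nu'$ replaces $\nu_i$ by $k$. Its event is $\{\hat\nu=\nu\}$, and its weight is $\mu(\nu')=\mu(\nu)/(K-1)$.

The total weight is $S=d/2$. Each comparison has $\mathcal D\le24\gamma^2\sum_j\mathbb E_\nu N_{j,k}$. Summing over $k$ gives

$$\sum_\alpha\omega_\alpha\mathcal D_\alpha\le\frac{24\gamma^2SN}{K-1}.$$

For a fixed $\nu'$, the events of the comparisons with alternative $\nu'$ are disjoint, and each implies $\hat\nu\ne\nu'$. The left side of (7) is therefore at most $\delta$. Hence

$$N\ge\frac{K-1}{48\gamma^2}\log\frac d{8\delta}=\Omega\big(K\log(d/\delta)/\varepsilon^2\big),\tag{13}$$

where the last step uses $d/\delta\ge20$.

### C.5 The Term $\min\{J\log K,\ d\log K,\ d\log(1/\varepsilon)\}$

**Parameters.** Put

$$r=\min\{J,d\},\quad d'=\lfloor d/r\rfloor,\quad G=\lfloor(8d\gamma)^{-1/2}\rfloor,\quad m=\min\{G^{d'},\lfloor K/2\rfloor\},\quad K'=\lfloor K/m\rfloor.$$

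The assumption $\varepsilon\le10^{-8}/d^2$ gives $G\ge\varepsilon^{-1/4}$. For $K\ge4$, it follows that

$$r\log m\ge\tfrac18\min\{r\log K,\ d\log(1/\varepsilon)\}.$$

If $K<4$ or $m<256$, the desired term is $O(J)$, and (10) suffices. We may therefore assume $m\ge256$ and prove $N=\Omega(Kr\log m/\varepsilon^2)$.

**Construction.** Form $r$ blocks of $\lfloor J/r\rfloor$ identical contexts. Each block has probability $\sigma\ge1/(2r)$ and consumes only its own $d'$ resources. In each block, form $m$ groups of $K'\ge2$ models. Unused contexts and models have zero reward and cost.

Give the groups distinct deterministic cost vectors $c_g\in\{1/G,\dots,1\}^{d'}$, and define

$$F(c)=\frac14+\frac1d\sum_{i=1}^{d'}\Big(\frac{c_i}2-\frac{c_i^2}4\Big)\in[1/4,1/2].$$

An instance is indexed by $\nu\in[K']^{r\times m}$. In block $q$, model $k$ of group $g$ has a Bernoulli reward with mean $F(c_g)+\gamma\beta_k^{\nu_{qg}}$. Let $\mu$ be the prior under which the entries of $\nu$ are independent with law $\mu_{K'}$.

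**A budget selects one group in each block.** Choose any groups $g_1,\dots,g_r$. On the resources of block $q$, set $\rho=\sigma c_{g_q}$ and $\lambda=\nabla F(c_{g_q})$. Set both to zero on unused resources. Then $\lambda\ge0$ and $\|\lambda\|_1\le1/2$. In block $q$,

$$F(c)-\langle\lambda,c\rangle=F(c_{g_q})-\langle\lambda,c_{g_q}\rangle-\frac{\|c-c_{g_q}\|_2^2}{4d}.$$

This expression is at least $1/4$ at $c=c_{g_q}$. At every other group it is smaller by at least $1/(4dG^2)\ge2\gamma$. Therefore model $\nu_{qg_q}$ of group $g_q$ exceeds every other action by at least $\gamma$ in the score $u-\langle\lambda,c\rangle$.

The router that always chooses these models has cost exactly $\rho$. An $\varepsilon$-good router for $\rho$ loses at most $3\varepsilon/2$ in score against it. Let $\bar p_q$ be the good router's average probability of choosing the best model in block $q$. Then

$$\sum_q(1-\bar p_q)\le\frac{3\varepsilon}{2\gamma\sigma}\le0.015\,r.$$

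In particular, $\bar p_q>1/2$ in all but at most $0.03r$ blocks.

**Most blocks are recovered entirely.** Let $\hat\nu$ be an instance for which the learner's output is $\varepsilon$-good at all $m^r$ budgets above. Choose it arbitrarily if there is none. With probability at least $1-\delta$, both $\nu$ and $\hat\nu$ have this property.

On that event, choose a group on which $\nu$ and $\hat\nu$ differ in every block that has one. At the corresponding budget, two different models cannot both have probability above $1/2$ in the same block. So the rows $\hat\nu_q$ and $\nu_q$ differ for at most $0.06r$ blocks. For every $\nu$,

$$\sum_q\mathbb P_\nu(\hat\nu_q\ne\nu_q)\le(0.06+\delta)r\le r/8.$$

Call block $q$ *reliable* for $\nu$ if $\mathbb P_\nu(\hat\nu_q=\nu_q)\ge1/2$. For each $\nu$, at most $r/4$ blocks are unreliable.

**Summing the alternatives.** Make one comparison for every $\nu$, every reliable block $q$, every $g$ with $\nu_{qg}=1$, and every $k\in\{2,\dots,K'\}$. Its alternative $\nu'$ replaces $\nu_{qg}$ by $k$. Its event is $\{\hat\nu_q=\nu_q\}$, and its weight is $\mu(\nu')=\mu(\nu)/(K'-1)$.

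On average, $rm/2$ entries of $\nu$ equal 1, and at most $rm/4$ entries lie in unreliable blocks. Hence $S\ge rm/4$. For a fixed $\nu$, each comparison changes a different model–block combination, by $2\gamma$ in mean reward. Therefore

$$\sum_\alpha\omega_\alpha\mathcal D_\alpha\le\frac{24\gamma^2N}{K'-1}.$$

For fixed $\nu'$ and $q$, the comparison events are disjoint. The left side of (7) is thus at most $r$, which gives

$$N\ge\frac{(K'-1)S}{48\gamma^2}\log\frac S{4r}\ge\frac{(K'-1)rm}{192\gamma^2}\log\frac m{16}=\Omega(Kr\log m/\varepsilon^2).\tag{14}$$

The last step uses $(K'-1)m\ge K/4$ and $m\ge256$.

### C.6 Conclusion

The largest of the bounds (11), (13) and (14) is at least a constant multiple of $K\Gamma/\varepsilon^2$. Bounds (12) and (13) give the non-adaptive claim. For $d=1$, the proofs of (10) and (13) use only the budget $\rho=1/2-2\gamma$, which proves the final statement of the theorem. ∎
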